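# Emergent Group Convolutions in Deep Feature-Learning Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a single wide network trained with data augmentation computes nearly the same function as a group convolutional network trained without it. The result covers nonlinear fully connected and convolutional networks of any depth in the feature-learning regime. It holds at finite width $n$ and uniformly over inputs, with an error of order $n^{-1/2}$ up to logarithms and minibatch noise. It applies to any fixed number of steps of plain SGD, and to clipped SGD up to a training time of order $\log n$. This time scale is sharp. We exhibit a task on which the augmented network then breaks the symmetry spontaneously and reaches a lower regularized loss than its equivariant counterparts of every width.

## 1 Introduction

A known symmetry can be built into the layers of a network, or it can be taught by data augmentation. Practitioners disagree about which is preferable (Abramson et al., 2024; Brehmer et al., 2024). Gerken & Kessel (2024) discovered that augmentation makes infinite ensembles of infinitely wide networks exactly equivariant, also far from the data. Misof et al. (2025) identified the resulting function as the mean prediction of a group convolutional network (GCNN). Both results concern ensemble means in the kernel regime, where no features are learned. Nordenfors & Flinth (2024) point out that equivalence of the two strategies has not been established for general nonlinear networks.

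We establish it for individual, finite networks that learn features. Train an ordinary network on randomly augmented data. Independently, train a GCNN with the same number of channels on the original data. Then the two networks approximately agree *on all inputs simultaneously*, although the first has no group structure in its weights. In particular, equivariance emerges without an ensemble.

With feature learning there is no frozen kernel, and the training dynamics have no closed-form solution. We therefore interpolate directly between the two finite architectures. To leading order, the derivative along the interpolation involves only the asymmetry of two kinds of quantities: overlaps of features and traces of Jacobians. Both are symmetric in distribution and both concentrate, so the derivative is small.

Unlike the kernel results, this equivalence has a finite lifetime. Our error bound grows exponentially with training time, and we show that this growth is real. Fluctuations of the initialization can be amplified until the network settles in a minimum that is far from equivariant.

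Our contributions are:

- Our main result, Theorem 5.3, shows that for every finite group an augmented network and a GCNN follow the same trajectory in function space, with a non-asymptotic error bound.
- Theorem 5.1 shows that for every compact group a single augmented network is approximately equivariant and agrees with a group-averaged network. The bound does not depend on the group.
- Theorem 6.1 shows that the logarithmic training horizon of both results is optimal.

## 2 Related Works

**Equivariant ensembles.** Nordenfors & Flinth (2024) extended the theorem of Gerken & Kessel (2024) to finite width, compact groups and random augmentation. They show that the law of the trained network is symmetric, an observation we use throughout. Huang et al. (2026) study weight averaging as a substitute for ensembling.

**Augmentation versus architecture.** Equivalences are known in the kernel regime (Li et al., 2019; Misof et al., 2025) and for linear networks (Chen & Zhu, 2023; Duan & Montúfar, 2025). Maass & Fontbona (2024) prove that augmentation and group averaging have the same mean-field dynamics for averages of many units of fixed size. Their models learn features but contain no wide hidden-to-hidden matrices, which are the main difficulty here. Nordenfors et al. (2025) show that augmented gradient flow preserves weights that are equivariant at initialization, and that equivariant stationary points can be unstable. We start from an ordinary random initialization.

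**Feature learning at large width.** We use the maximal update parametrization of Yang & Hu (2021) and a variant of the tensor programs of Yang (2019). Overlaps and Jacobian traces are the order parameters of dynamical mean-field theory (Bordelon & Pehlevan, 2022). Altrock & Dereich (2026) prove convergence to a deterministic limit, uniformly over inputs, for a fixed number of steps. Together with the symmetry of the law, such limits already give qualitative equivariance of single networks for finite groups and fixed horizons. They do not compare different architectures. Mosig García (2026) obtains rates for training in the kernel regime under a non-degeneracy condition.

**Proof techniques.** Gaussian interpolation is classical (Guerra & Toninelli, 2002) and was applied to message passing by Chen & Lam (2021). Our counterexample uses the conservation laws of linear networks (Arora et al., 2018) and the two-trajectory argument for escaping saddles of Jin et al. (2017). Its mechanism, a low-rank bias that competes with a symmetric solution, also appears in work on neural collapse (Súkeník et al., 2024; Garrod & Keating, 2024).

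## 3 Deep Networks and Feature Learning

This section fixes the networks and the training algorithms.

**Networks.** Let $\Omega$ be a finite set of sites, such as pixels on a torus, and let $I$ be a finite set of filter offsets. Each $\alpha\in I$ acts as a permutation $u\mapsto u+\alpha$ of $\Omega$, with inverse $u\mapsto u-\alpha$. The input space $\mathcal X$ consists of all $x=(x_u)_{u\in\Omega}$ with $x_u$ in the unit ball of $\mathbb R^d$. For images, $x_u$ is the patch around $u$. Labels $y$ lie in the unit ball of $\mathbb R^k$.

Write $z=(x,y,u)$ for a sample with a marked site, and $z\pm\alpha=(x,y,u\pm\alpha)$. The network with $L$ hidden layers of $n$ channels is
$$
h^1(z)=Ux_u,\qquad a^l=\phi(h^l),\qquad h^{l+1}(z)=\sum_{\alpha}W^l_\alpha\, a^l(z+\alpha),\qquad f_w(x)=\frac1n\operatorname*{avg}_{u}V^\top a^L(z). \tag{1}
$$
An MLP is the case $|\Omega|=|I|=1$. For $a,a'\in\mathbb R^n$ we set $\langle a,a'\rangle=a^\top a'/n$ and $|a|^2=\langle a,a\rangle$.

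**Parametrization.** At initialization all weights are independent. The entries of $Z=(U,V)$ are $\mathcal N(0,1)$, and those of the matrices $W$ are $\mathcal N(0,1/n)$. Gradients are taken with respect to the norm
$$
\|w\|^2=\tfrac1n\|U\|_F^2+\tfrac1n\|V\|_F^2+\sum\|W\|_F^2 . \tag{2}
$$
This is the maximal update parametrization, in which features move by an amount of order one.

**Training.** With learning rate $\eta\le1$ and weight decay $0\le\lambda\le1/\eta$, the update is
$$
w_{t+1}=(1-\eta\lambda)\,w_t-\eta\,\psi(\|\gamma_t\|^2)\,\gamma_t . \tag{3}
$$
Here $\gamma_t$ is computed by backpropagation on $N$ independent samples from a finite training set, and $N=\infty$ denotes full batches. A backward signal $b$ passes through an activation by a coordinatewise rule $\delta=\chi(h,b)$. Appendix A.1 gives the equations. We consider two algorithms.

- *Plain SGD* has $\psi\equiv1$ and $\chi(h,b)=\phi'(h)b$.
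- *Clipped SGD* has $\lambda>0$ and a smooth $\psi$ which equals one below an arbitrary threshold and is proportional to $\|\gamma\|^{-1}$ for large $\|\gamma\|$. The rule $\chi$ is $C^2$ with bounded first and second derivatives.

The main example of the latter is $\chi(h,b)=\phi'(h)\,\mathrm{sat}_\beta(b)$ with $\mathrm{sat}_\beta(b)=\beta\,\mathrm{sat}(b/\beta)$ and any level $\beta\geq1$. Here $\mathrm{sat}$ is a smooth bounded function with bounded derivatives, equals the identity on $[-1,1]$, and satisfies $|\mathrm{sat}(b)|\le|b|$. For linear $\phi$, the exact rule $\chi=\phi' b$ qualifies as well.

## 4 Equivariance and Data Augmentation

We now describe the three ways of using a symmetry that we compare.

**Group actions.** A compact group $G$ acts on $\Omega$ and $I$ with $g(u+\alpha)=gu+g\alpha$. It acts on data through orthogonal representations, by $(gx)_{gu}=\rho_X(g)x_u$ and $gy=\rho_Y(g)y$. We write $gz=(gx,gy,gu)$. A function is equivariant if $f(gx)=\rho_Y(g)f(x)$.

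**Data augmentation.** The network $f_t^{\rm aug}$ is obtained by training (1) on samples $(gx,gy)$. A fresh $g$ is drawn from the Haar measure for each sample.

**Equivariant architectures.** The network $f^{\rm avg}_t$ is obtained by training the group average $\int\rho_Y(g)f_w(g^{-1}x)\,dg$ on the original data.

For finite $G$, the network $f_t^{\rm gc}$ is the regular GCNN of Cohen & Welling (2016), also trained on the original data. It consists of a lifting layer, group convolutions and group pooling:
$$
\begin{aligned}
H^1(z,g)&=U\rho_X(g)^{-1}x_u,\\
H^{l+1}(z,g)&=|G|^{-1/2}\sum_{\alpha\in I,\,s\in G}W^l_{\alpha,s}\,\phi\big(H^l(z+g\alpha,gs)\big),\\
f^{\rm gc}(x)&=\tfrac1n\operatorname*{avg}_{u,g}\rho_Y(g)V^\top\phi\big(H^L(z,g)\big).
\end{aligned}\tag{4}
$$
Its weights are initialized and trained as in Section 3. Both $f^{\rm avg}_t$ and $f^{\rm gc}_t$ are exactly equivariant.

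## 5 Emergent Group Convolutions at Large Width

We reach the main theorem in three steps.

**Assumptions.** The activation $\phi$ is $C^3$ with bounded derivatives of orders one to three, as are tanh, GELU and softplus. The loss $\ell$ is $C^3$ and satisfies $\ell(gf,gy)=\ell(f,y)$. The width satisfies $n\ge d+k$.

We compare random functions by
$$
\operatorname{dist}(f,f')=\mathbb E\min\Big\{1,\ \sup_{x\in\mathcal X}\|f(x)-f'(x)\|\Big\}.
$$
Our error bound is
$$
\mathrm{Err}_t=\begin{cases}e^{C(1+\eta t)}\,\varepsilon&\text{for clipped SGD},\\[2pt] C_t\,\varepsilon\,\log^{C_t}(e+1/\varepsilon)&\text{for plain SGD},\end{cases}
\qquad \varepsilon=\sqrt{\frac{d\,|\Omega|\log n}{n}}+\frac1{\sqrt N}. \tag{5}
$$
The constants may depend on $L,|I|,k,\phi,\ell,\lambda,\psi,\chi$, and $C_t$ also on $t$. They do not depend on $n,N,\eta,d,\Omega$ or the training set.

Let $\mathcal E$ be the event that, at initialization, $\|Z\|_{\rm op}\le4\sqrt n$ and every matrix $W$ has $\|W\|_{\rm op}\le4$. Its complement has exponentially small probability. We write $\mathbb E_{\mathcal E}$ for expectation conditioned on $\mathcal E$.

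**Step 1:** The law of the augmented network is symmetric. In the parametrization (2), the network also concentrates around its mean. A single network therefore inherits the equivariance of the ensemble.

**Theorem 5.1 (Equivariance of a single network).** *Let $G$ be compact. For each $t$ there is a deterministic equivariant function $F_t$ such that*
$$
\operatorname{dist}(f^{\rm aug}_t,F_t)+\operatorname{dist}(f^{\rm avg}_t,F_t)\le\mathrm{Err}_t .
$$
*The constants do not depend on $G$.*

*Proof.* See Appendices A.2 and A.5.

**Step 2:** We next compare the means of two different architectures. To see the idea, consider an MLP and evaluate the GCNN features at the identity of $G$. A group convolution then reads
$$
h^{l+1}(x)=|G|^{-1/2}\sum_sW_s\,a^l(s^{-1}x).
$$
If $a^l$ were independent of the weights, this layer would be Gaussian with covariance $\operatorname{avg}_s\langle a^l(s^{-1}x),a^l(s^{-1}x')\rangle$. For invariant overlaps, this is the covariance of a dense layer. Training destroys the independence, because each matrix and its transpose are reused at every step. The next theorem allows arbitrary reuse.

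A *program* is a finite list of lines $p$. Each line defines a scalar or a vector $X_p\in\mathbb R^n$ from earlier lines, called its arguments, by one of the following rules:

1. an input $Zc_p$, where $c_p$ is fixed and $Z$ is a standard Gaussian matrix with $n$ rows and at most $n$ columns;
2. a linear combination with fixed coefficients;
3. a $C^2$ function of scalars, or a $C^2$ function applied coordinatewise to vectors;
4. an overlap $\langle X_a,X_{a'}\rangle$, or a scalar times a vector;
5. a forward multiplication $\sum_\alpha W^l_\alpha X_{p[\alpha]}$, or a backward multiplication $\sum_\alpha W_\alpha^{l\top}X_{p[\alpha]}$;
6. a pooling line, which copies a scalar $X_{\hat p}$.

The program is *symmetric* under a finite group $G$ if $G$ permutes its lines in the following way. The formula for $gp$ arises from that for $p$ by replacing each argument $a$ by $ga$, each $W_\alpha$ by $W_{g\alpha}$, and $c_p$ by $\rho(g)c_p$, for an orthogonal representation $\rho$. In particular, $(gp)[g\alpha]=g(p[\alpha])$.

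Take further independent matrices $W^l_{\alpha,s}$ with $\mathcal N(0,1/n)$ entries. For $\tau\in[0,1]$, set
$$
M^l_{\alpha,s}=\sqrt{1-\tau}\;\mathbf 1_{s=1}W^l_\alpha+\sqrt{\tau/|G|}\;W^l_{\alpha,s},\qquad \pi(s)=(1-\tau)\mathbf 1_{s=1}+\tau/|G|. \tag{6}
$$
The *$\tau$-program* replaces forward, backward and pooling lines, respectively, by
$$
\sum_{\alpha,s}M^l_{\alpha,s}X_{s^{-1}(p[\alpha])},\qquad \sum_{\alpha,s}M^{l\top}_{\alpha,s}X_{(sp)[\alpha]},\qquad \sum_s\pi(s)X_{s\hat p}. \tag{7}
$$
This is well defined because $G$ preserves the depth of a line in the computational graph. At $\tau=0$ we recover the original program. We call the program at $\tau=1$ its *lift*.

Suppose that, on $\mathcal E$ and for all $\tau$, a number $B\ge6$ bounds every $|X_p|$, every $\|c_p\|$, and the first and second partial derivatives in rule 3 at the values that occur. Give each argument of a linear combination the absolute value of its coefficient as weight. Give every other argument in the $\tau$-program the weight $B$, counting repeated arguments separately. Let $m_{pq}$ be the sum, over all paths from $q$ to $p$, of the product of the weights, with $m_{pp}=1$. Finally, let
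$$\Gamma=\max\Big\{B,\ \max_p\sum_qm_{pq}\Big\}.$$

**Theorem 5.2 (Lifting).** *For every scalar line $o$ of a symmetric program,*
$$
\big|\mathbb E_{\mathcal E}X_o^{\tau=1}-\mathbb E_{\mathcal E}X_o^{\tau=0}\big|\le C_0\,\nu\,\Gamma^7/\sqrt n ,
$$
*where $\nu$ is the total number of Gaussian matrices and $C_0$ is an absolute constant.*

*Proof.* See Appendix A.3.

The bound needs no invertibility of Gram matrices, and it depends on the length of the program only through $\Gamma$.

**Step 3:** Training with full augmentation is a symmetric program, and its lift is exactly the training of the GCNN. For clipped SGD we show that $\Gamma\le e^{C(1+\eta t)}$, however small the steps are. This yields the main result.

**Theorem 5.3 (Emergent group convolutions).** *Let $G$ be finite. For every $t$,*
$$
\operatorname{dist}\big(f^{\rm aug}_t,f^{\rm gc}_t\big)\le\mathrm{Err}_t ,
$$
*where the constants may also depend on $|G|$. The two networks may have independent initializations and minibatches.*

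*Proof.* See Appendices A.4 and A.5.

For example, take clipped SGD with $N\ge n$ and a fixed input space. For large $n$, the error is then at most $n^{-1/4}$ whenever $\eta t\le c\log n$, for some $c>0$. The supremum in $\operatorname{dist}$ runs over the whole input space, so the agreement includes out-of-distribution inputs and inputs chosen after training.

## 6 Limitations: Spontaneous Symmetry Breaking

We discuss what happens at late times and which cases remain open.

**Long training times.** Ensembles stay equivariant at all times, and one might hope for the same for a single wide network. This fails even for a convex loss, full augmentation and vanishing learning rate.

Let $G=C_4$ rotate inputs and outputs in $\mathbb R^2$. Take the single training pair $(e_1,e_1)$, the loss $\ell(f,y)=(1-y\cdot f)^2$, and the MLP with $L=2$ and $\phi(h)=h$. Let $\mathcal L$ be the fully augmented loss plus $\frac\lambda2\|w\|^2$. Let $f_T$ be the network after gradient flow on $\mathcal L$ for time $T$, from the initialization of Section 3.

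**Theorem 6.1 (Spontaneous symmetry breaking).** *For each $\lambda\in(0,10^{-4}]$ there are $c_0,C,a_0>0$ such that, with probability tending to one as $n\to\infty$:*

1. *for all $T\ge C\log n$, the function $f_T$ has uniform distance at least $c_0$ from every equivariant function;*
2. *for all $T\ge C\log n$, the value $\mathcal L(w_T)$ is at least $c_0$ below that of every network of this form, of any width, that computes an equivariant function;*
3. *$f_T$ converges to one of the two linear maps $a_0\begin{pmatrix}1&\pm1\\ \pm1&1\end{pmatrix}$, with equal signs.*

*Proof.* See Appendix A.6.

Item 2 includes the GCNN, which is such a network of width $4n$ with the same norm (2).

On $\mathcal E$, the gradient of the data loss stays bounded along this flow. The flow is therefore the limit $\eta\to0$ of clipped SGD with a threshold that is never reached, and Theorem 5.1 applies to it. Hence the symmetry lasts for a time of order exactly $\log n$. In particular, the exponential factor in Theorems 5.1 and 5.3 cannot be replaced by $e^{o(\eta t)}$.

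**Continuous groups.** For infinite groups we compare augmentation only with group averaging. We do not know whether the constant in Theorem 5.3 can be made independent of $|G|$.

**Algorithms and architectures.** For plain SGD we do not obtain the logarithmic horizon. ReLU activations and adaptive optimizers are not covered, and our example for sharpness is a linear network. Theorem 5.2 is not tied to an architecture, but we verify its hypotheses only for the networks (1).

## 7 Conclusions

We showed that data augmentation and group convolutions train wide feature-learning networks to approximately the same function. The statement concerns single networks of finite width and holds on the entire input space. It can fail after a time logarithmic in the width, when the unconstrained network may find better minima than the constrained one.

A natural next question is which tasks keep the symmetric trajectory stable for all time.

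## A Proofs

Constants may change from line to line. We write $\kappa=1-\eta\lambda$.

### A.1 Preliminaries

**Training equations.** All three methods are instances of one system. With $M$ and $\pi$ from (6), the *$\tau$-network* has $h^1(z)=Ux_u$, $a^l=\phi(h^l)$ and
$$
\begin{aligned}
h^{l+1}(z)&=\sum_{\alpha,s}M^l_{\alpha,s}a^l\big(s^{-1}(z+\alpha)\big),& f^\circ(x)&=\tfrac1n\operatorname*{avg}_uV^\top a^L(z),\\
f(x)&=\sum_s\pi(s)\rho_Y(s)^{-1}f^\circ(sx),& r(z)&=\nabla_f\ell(f(x),y),\\
b^L(z)&=Vr(z),\qquad \delta^l=\chi(h^l,b^l),& b^l(z)&=\sum_{\alpha,s}M^{l\top}_{\alpha,s}\delta^{l+1}(sz-\alpha).
\end{aligned}\tag{8}
$$
For a probability measure $\mu$ on marked samples, put
$$P^l_{\alpha,s}=\tfrac1n\,\mathbb E_\mu\,\delta^{l+1}(z)\,a^l(s^{-1}(z+\alpha))^\top .$$
The update direction in (3) has the components
$$
\gamma_U=\mathbb E_\mu\,\delta^1(z)x_u^\top,\quad \gamma_V=\mathbb E_\mu\, a^L(z)r(z)^\top,\quad \gamma_{W_\alpha}=\sqrt{1-\tau}\,P_{\alpha,1},\quad \gamma_{W_{\alpha,s}}=\sqrt{\tau/|G|}\,P_{\alpha,s}. \tag{9}
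$$

Augmented training is the case $\tau=0$, with $\mu$ the empirical measure of the minibatch and $u$ uniform.

For $\tau=1$, induction over the layers gives $H^l(z,g)=h^l(g^{-1}z)$, so $f$ is the GCNN. By equivariance of $f$ and invariance of $\ell$, the differential of $\ell(f(x),y)$ equals $\operatorname{avg}_s\nabla_f\ell(f(sx),sy)\cdot df^\circ(sx)$. Thus (8) and (9) are backpropagation for the GCNN when $\mu$ is the minibatch measure averaged over $G$.

The same computation covers the group-averaged network. There we take $\tau=0$ in $M$ and in (9), let $\pi$ be the Haar measure in the formula for $f$, and average $\mu$ over $G$.

For full batches, $\mu$ is the same in all three cases. It is invariant under $G$ and under $z\mapsto z\pm\alpha$. For $0<\tau<1$ we take (8) and (9) as the definition of the dynamics.

**Gaussian facts.** Let $\omega$ collect the standard Gaussian entries of $Z$ and of all the matrices $\sqrt n\,W$. Then $\|w_0-w_0'\|=\|\omega-\omega'\|/\sqrt n$.

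A standard Gaussian matrix with $n$ rows and at most $n$ columns has operator norm above $3\sqrt n$ with probability at most $e^{-n/2}$ (Davidson & Szarek, 2001). The complement of $\mathcal E$ therefore contributes at most $C\varepsilon$ to $\operatorname{dist}$.

The set $\mathcal E$ is convex, so the Gaussian measure conditioned on it is a 1-Lipschitz image of the standard one (Caffarelli, 2000). Hence, if $O(\omega)$ is $\Lambda$-Lipschitz on $\mathcal E$, then
$$
\operatorname{Var}_{\mathcal E}O\le\Lambda^2,\qquad \mathbb P_{\mathcal E}\big(|O-\mathbb E_{\mathcal E}O|>\Lambda\theta\big)\le2e^{-\theta^2/2}. \tag{10}
$$

**Lemma A.1 (Stability).** *Run clipped SGD on any of these networks, starting in $\mathcal E$. The weights stay in a set on which $h,a,b,\delta,f,r$ and the update $\psi(\|\gamma\|^2)\gamma$ are bounded by $C$ and $C$-Lipschitz in $w$. On this set, $f$ is also $C$-Lipschitz in $x$ for the distance $\max_u\|x_u-x_u'\|$.*

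*If a second sequence $w'$ in this set follows the same updates up to errors $\eta e_j$, then*
$$
\|w_t-w_t'\|\le e^{C\eta t}\Big(\|w_0-w_0'\|+\eta\sum_{j<t}\|e_j\|\Big). \tag{11}
$$
*The constant depends on $|G|$ only when $\tau>0$.*

*Proof.* The map $\gamma\mapsto\psi(\|\gamma\|^2)\gamma$ is bounded and Lipschitz. Hence $\|w_t-\kappa^tw_0\|\le C/\lambda$, and the operator norms of $U/\sqrt n$, $V/\sqrt n$ and all $W$ stay below $4+C/\lambda$.

On the set defined by these bounds, each operation in (8) preserves boundedness and Lipschitz continuity in the norm $|\cdot|$. So do the outer products in (9), since $\|\delta a^\top/n\|_F=|\delta|\,|a|$. The discrete Grönwall inequality gives (11). ∎

**Lemma A.2 (Concentration).** *For any of these networks trained by clipped SGD, let $\bar f_t(x)$ be the $\mathbb E_{\mathcal E}$-mean of the full-batch output. Then the output with batch size $N$ satisfies*
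$$\mathbb E_{\mathcal E}\sup_x\|f_t(x)-\bar f_t(x)\|\le e^{C(1+\eta t)}\varepsilon .$$

*Proof.* By (11), the full-batch output $f_t(x)$ is $e^{C(1+\eta t)}n^{-1/2}$-Lipschitz in $\omega$. Apply (10) on a $1/n$-net of $\mathcal X$ with at most $(3n)^{d|\Omega|}$ points, and use Lipschitz continuity in $x$. This proves the claim for $N=\infty$.

For finite $N$, compare with the full-batch run from the same initialization. Its weights are independent of the minibatches. At these weights, the minibatch direction is an average of $N$ bounded independent terms whose mean is the full-batch direction. Thus (11) applies with $\mathbb E\|e_j\|\le C/\sqrt N$. ∎

### A.2 Single Networks

We prove Theorem 5.1 for clipped SGD. Let $w^g$ have the weights $U\rho_X(g)$, $(W_{g\alpha})_\alpha$ and $V\rho_Y(g)$. Induction through (8) shows that the vectors $h,a,b,\delta$ of $w^g$ at $z$ equal those of $w$ at $gz$, and that
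$$f_{w^g}(x)=\rho_Y(g)^{-1}f_w(gx).$$
Since the full-batch measure $\mu$ is invariant, the update commutes with $w\mapsto w^g$. This map also preserves $\mathcal E$ and the law of the initialization. Therefore $F_t=\bar f_t^{\rm aug}$ is equivariant, and Lemma A.2 bounds $\operatorname{dist}(f_t^{\rm aug},F_t)$.

Next, run the augmented and the averaged network with full batches from the same initialization. At the weights $w_j$ of the augmented run, their updates differ only in whether $f_{w_j}$ or its group average enters $r$. As $F_j$ is equivariant, these two functions differ by at most $2\sup_x\|f_{w_j}-F_j\|$.

By Lemma A.2 and (11), the expected distance between the weights of the two runs is at most $e^{C(1+\eta t)}\varepsilon$. The averaged output is Lipschitz in the weights, and averaging does not increase the uniform distance to $F_t$. This bounds the full-batch averaged run. Lemma A.2 transfers the bound to minibatches. ∎

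### A.3 The Lifting Theorem

We prove Theorem 5.2. Write $F=X_o$. For $n\times n$ matrices let $\|H\|_2=\|H\|_F/\sqrt n$, so that
$$
|\operatorname{tr}H|/n\le\|H\|_2\le\|H\|_{\rm op}\le\sqrt n\,\|H\|_2 .
$$
All pointwise bounds below hold on $\mathcal E$, for every $\tau$.

**Derivatives.** Add a source $J_q$ to the formula of each line $q$, and let $D_{pq}=\partial X_p/\partial J_q$ at $J=0$. Since $\|M_{\alpha,s}\|_{\rm op}\le6$, the derivative of a line with respect to an argument is bounded by the weight of that argument. Hence $\|D_{pq}\|\le m_{pq}$, as an operator for the norms $|\cdot|$. For a vector line $q$, write $D_{oq}=\langle Y_q,\cdot\rangle$, so that $|Y_q|\le m_{oq}$.

If $r$ is not a linear combination and $a$ runs over its arguments, then
$$
B\sum_{a}\sum_qm_{aq}\le\sum_qm_{rq}\le\Gamma. \tag{12}
$$
In particular, $r$ has at most $\Gamma/B$ arguments.

For vector lines $p,q$, write the second derivative of $F$ in $J_p,J_q$ as $\langle\cdot,H_{pq}\,\cdot\rangle$. By the chain rule, $H_{pq}$ is a sum over lines $r$ of types 3 and 4 and over pairs $a,a'$ of their arguments. If $r$ applies a function $\Phi$ coordinatewise, the summand is
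$$
D_{ap}^\top\operatorname{diag}\big(Y_r\odot\partial_a\partial_{a'}\Phi\big)D_{a'q}.
$$
Its $\|\cdot\|_2$-norm is at most $Bm_{or}m_{ap}m_{a'q}$, because $\|\operatorname{diag}Y\|_2=|Y|$. All other summands obey this bound even in operator norm. By (12), there are deterministic numbers $\sigma_{pq}$ with
$$
\|H_{pq}\|_2\le\sigma_{pq},\qquad\sum_{p,q}\sigma_{pq}\le\Gamma^3. \tag{13}
$$

**Overlaps and responses.** For vector lines define
$$K_{pq}=\langle X_p,X_q\rangle,\qquad R_{pq}=\tfrac1n\operatorname{tr}D_{pq}.$$
Let a dot denote the derivative with respect to $\omega$ in a unit direction. Then $\|\dot M_{\alpha,s}\|_{\rm op}\le n^{-1/2}$ and $|\dot Zc_p|\le Bn^{-1/2}$. The variation therefore acts as a source of size at most $\Gamma/\sqrt n$ on each line of type 1 or 5. This gives
$$|\dot X_p|\le\Gamma^2/\sqrt n,\qquad |\dot K_{pq}|\le2\Gamma^3/\sqrt n .$$

Let $\partial_a\Phi_r$ be the derivative of line $r$ with respect to its argument $a$. Then
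$$
\dot D_{pq}=\sum_{r,a}D_{pr}\,(\partial_a\Phi_r)^{\textstyle\cdot}\,D_{aq},
$$
where $r$ runs over lines of types 3 to 5. The middle factor has size at most $\Gamma^3/\sqrt n$. For coordinatewise lines it is diagonal and this holds in $\|\cdot\|_2$. For the other lines it holds in operator norm. Hence $|\dot R_{pq}|\le m'_{pq}/\sqrt n$, where
$$
m'_{pq}=\Gamma^3\sum_{r,a}m_{pr}m_{aq},\qquad\sum_qm'_{pq}\le\Gamma^5 .
$$

**Symmetry.** Let $\omega^g$ be obtained from $\omega$ by the substitutions
$$Z\to Z\rho(g),\qquad W_\alpha\to W_{g\alpha},\qquad W_{\alpha,s}\to W_{g\alpha,gsg^{-1}} .$$
This preserves the Gaussian measure and $\mathcal E$. Denote by $p(\alpha,s)$ the argument that multiplies $M_{\alpha,s}$ or $M_{\alpha,s}^\top$ in (7). For both directions one checks that
$$(gp)(g\alpha,gsg^{-1})=g\big(p(\alpha,s)\big).$$
Moreover, $\pi$ is invariant under conjugation. Induction on depth gives $X_{gp}(\omega)=X_p(\omega^g)$, also with correspondingly permuted sources. Hence $D_{gp,gq}(\omega)=D_{pq}(\omega^g)$.

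So each of our scalar quantities has the same conditional mean as its translate by $g$. By (10),
$$
\mathbb E_{\mathcal E}|X_{gp}-X_p|\le\frac{2\Gamma^2}{\sqrt n},\qquad \mathbb E_{\mathcal E}|K_{gp,gq}-K_{pq}|\le\frac{4\Gamma^3}{\sqrt n},\qquad\mathbb E_{\mathcal E}|R_{gp,gq}-R_{pq}|\le\frac{2m'_{pq}}{\sqrt n}, \tag{14}
$$
where the first bound is for scalar lines.

**Interpolation.** Let $\zeta=\min\{1,(4-\mathfrak n)_+\}$, where $\mathfrak n$ is the largest of $\|Z\|_{\rm op}/\sqrt n$ and the norms $\|W\|_{\rm op}$. This cutoff is supported in $\mathcal E$ and is 1-Lipschitz in each $W$ for the Frobenius norm. Also,
$$|\mathbb E[\zeta F]-\mathbb E_{\mathcal E}F|\le2B\nu e^{-n/2}.$$
It therefore suffices to control the $\tau$-derivative of $\mathbb E[\zeta F]$.

Regard $F$ as a function of $Z$, the matrices $M$, and the parameter $\tau$ in the pooling lines. Put
$$
\Delta_s=\frac1n\sum_{l,\alpha,i,j}\frac{\partial^2}{\partial (M^l_{\alpha,s})_{ij}^2}.
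$$
Gaussian integration by parts in (6) gives, for $0<\tau<1$,
$$
\frac{d}{d\tau}\mathbb E[\zeta F]=\mathbb E[\zeta\,\partial_\tau F]+\frac12\operatorname*{avg}_s\mathbb E\big[\zeta\,(\Delta_sF-\Delta_1F)\big]+O\Big(\frac{\nu\Gamma^2}{n\sqrt{\tau(1-\tau)}}\Big). \tag{15}
$$
The remainder collects the terms in which $\zeta$ is differentiated. For these we used $\|\nabla_{M_{\alpha,s}}F\|_F\le B\sum_p|Y_p|\le\Gamma^2$. The remainder is integrable in $\tau$.

The explicit derivative is a sum over pooling lines,
$$\partial_\tau F=\sum_pD_{op}\big(\operatorname*{avg}_sX_{s\hat p}-X_{\hat p}\big).$$
By (14), it contributes at most $2\Gamma^3/\sqrt n$.

**The Laplacians.** Fix $s$, and let $\xi^l_\alpha$ be fresh independent matrices with $\mathcal N(0,1/n)$ entries. Then $\Delta_sF$ is the $\xi$-expectation of the second derivative of $F$ along $M_{\alpha,s}+\theta\xi_\alpha$ at $\theta=0$.

This perturbation adds the source $J_p=\theta\sum_\alpha\xi_\alpha^{(p)}X_{p(\alpha,s)}$ to each multiplication line. Here $\xi^{(p)}_\alpha$ is $\xi^l_\alpha$ for forward lines and its transpose for backward lines. At $\theta=0$,
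$$
J_p'=\sum_\alpha\xi^{(p)}_\alpha X_{p(\alpha,s)},\qquad J''_p=2\sum_{\alpha,q}\xi_\alpha^{(p)}D_{p(\alpha,s),q}J'_q,\qquad F''=\sum_{p,q}\langle J_p',H_{pq}J_q'\rangle+\sum_p\langle Y_p,J_p''\rangle .
$$
For a fixed matrix $H$ we have
$$
\mathbb E\,\xi^\top H\xi=\mathbb E\,\xi H\xi^\top=\frac{\operatorname{tr}H}{n}\,\mathrm{Id},\qquad \mathbb E\,\xi H\xi=\mathbb E\,\xi^\top H\xi^\top=\frac{H^\top}{n}.
$$
Contractions of the second kind contribute $O(\nu\Gamma^5/\sqrt n)$ in total, since $\|H_{pq}\|_{\rm op}\le\sqrt n\,\sigma_{pq}$ and $\|D_{pq}\|_{\rm op}\le m_{pq}$.

For multiplication lines of the same layer, write $p\parallel q$ if they have the same direction and $p\perp q$ otherwise. We obtain
$$
\Delta_sF=\sum_{p\parallel q}\frac{\operatorname{tr}H_{pq}}n\sum_\alpha K_{p(\alpha,s),q(\alpha,s)}+2\sum_{p\perp q}\sum_\alpha R_{p(\alpha,s),q}\,\langle Y_p,X_{q(\alpha,s)}\rangle+O\Big(\frac{\nu\Gamma^5}{\sqrt n}\Big).
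$$

We now move all dependence on $s$ into $K$ and $R$. Let $s_p=s^{-1}$ for forward $p$ and $s_p=s$ for backward $p$, and relabel the sums as follows:

- in the first sum, for backward $p$, substitute $\alpha\to s\alpha$;
- in the second sum, for forward $p$, substitute $q\to s^{-1}q$;
- in the second sum, for backward $p$, substitute $q\to sq$ and $\alpha\to s\alpha$.

Using $(sp)[s\alpha]=s(p[\alpha])$, this gives
$$
\Delta_sF=\sum_{p\parallel q}\frac{\operatorname{tr}H_{pq}}n\sum_\alpha K_{s_p(p[\alpha]),\,s_p(q[\alpha])}+2\sum_{p\perp q}\sum_\alpha\langle Y_p,X_{q[\alpha]}\rangle\,R_{s_p(p[\alpha]),\,s_pq}+O\Big(\frac{\nu\Gamma^5}{\sqrt n}\Big).
$$
The coefficients of $K$ and $R$ no longer depend on $s$. They are bounded by the deterministic numbers $\sigma_{pq}$ and $Bm_{op}$. Subtract the case $s=1$ and apply (13) and (14):
$$
\mathbb E\big[\zeta\,|\Delta_sF-\Delta_1F|\big]=O(\nu\Gamma^7/\sqrt n).
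$$
Integrating (15) over $\tau$ proves the theorem. ∎

### A.4 Training as a Symmetric Program

We prove Theorem 5.3 for clipped SGD. By Lemma A.2, it suffices to show for each fixed $x$ that
$$
\|\bar f^{\rm aug}_t(x)-\bar f_t^{\rm gc}(x)\|\le e^{C(1+\eta t)}/\sqrt n. \tag{16}
$$
Add the orbit of $(x,0)$ to the augmented training set with $\mu$-weight zero. We write the full-batch training of the $\tau$-network as the $\tau$-version of one symmetric program.

**The program.** Let $\psi_j=\psi(\|\gamma_j\|^2)$, and abbreviate
$$\mathcal M_t[\,\cdot\,]=\eta\sum_{j<t}\kappa^{t-1-j}\,\mathbb E_{z'\sim\mu}[\psi_j\,\cdot\,].$$
Define the scalars
$$
K^l_{jt}(z',z)=\sum_\alpha\langle a^l_j(z'+\alpha),a^l_t(z+\alpha)\rangle,\qquad Q^l_{jt}(z',z)=\sum_\alpha\langle\delta^{l+1}_j(z'-\alpha),\delta^{l+1}_t(z-\alpha)\rangle .
$$
A bar denotes pooling, as in $\bar K(z',z)=\sum_s\pi(s)K(sz',sz)$.

By (9), a step changes $M_{\alpha,s}$ to $\kappa M_{\alpha,s}-\eta\psi_j\pi(s)P_{\alpha,s}$. Summing over the steps, and letting $U,V,M$ denote initial weights, we get
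$$
\begin{aligned}
h_t^1(z)&=\kappa^tUx_u-\mathcal M_t\big[(x'_{u'}\cdot x_u)\,\delta^1_j(z')\big],\\
h_t^{l+1}(z)&=\kappa^t\sum_{\alpha,s}M^l_{\alpha,s}a^l_t\big(s^{-1}(z+\alpha)\big)-\mathcal M_t\big[\bar K^l_{jt}(z',z)\,\delta_j^{l+1}(z')\big],\\
b_t^{l}(z)&=\kappa^t\sum_{\alpha,s}M^{l\top}_{\alpha,s}\delta^{l+1}_t(sz-\alpha)-\mathcal M_t\big[\bar Q^l_{jt}(z',z)\,a_j^{l}(z')\big],\\
V_tv&=\kappa^tVv-\mathcal M_t\big[(v\cdot r_j(z'))\,a^L_j(z')\big].
\end{aligned}\tag{17}
$$
The second line uses $s^{-1}(z+\alpha)=s^{-1}z+s^{-1}\alpha$ and $\pi(s^{-1})=\pi(s)$. The third uses the $\mu$-preserving substitution $z'\to sz'-\alpha$.

Let $v$ range over the $k|G|$ vectors $\rho_Y(g)e_i$. They are permuted by $G$ and satisfy $\sum_vvv^\top=|G|\,\mathrm{Id}$. The remaining quantities are then lines as well:

- $v\cdot f_t(x)$ is the pooled version of $\operatorname{avg}_u\langle V_tv,a_t^L(z)\rangle$;
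- $v\cdot r_t(z)$ is a $C^2$ function of the $k|G|$ scalars $v'\cdot f_t(x)$;
- $b_t^L(z)=|G|^{-1}\sum_v(v\cdot r_t(z))\,V_tv$;
- $\psi_t$ is a smooth function of
$$
\|\gamma_t\|^2=\mathbb E_{z,z'}\Big[(x'_{u'}\cdot x_u)\langle\delta_t^1(z'),\delta_t^1(z)\rangle+\sum_l\bar K^l_{tt}(z',z)\langle\delta_t^{l+1}(z'),\delta_t^{l+1}(z)\rangle+\big(r_t(z')\cdot r_t(z)\big)\langle a_t^L(z'),a_t^L(z)\rangle\Big].
$$

Let $G$ act on the indices $z,z',\alpha,v$ of these lines. The program at $\tau=0$ is symmetric with $\rho=\rho_X\oplus\rho_Y$, because $\mu$ and $\ell$ are invariant. Its multiplication lines have $p[\alpha]=a^l_t(z+\alpha)$ in the forward direction and $p[\alpha]=\delta_t^{l+1}(z-\alpha)$ in the backward direction. Hence (17) is precisely its $\tau$-program (7). By Lemma A.1 we can take $B=C$.

**The bound on $\Gamma$.** The numbers $\Gamma_p=\sum_qm_{pq}$ satisfy
$$\Gamma_p=1+\sum_a\mathrm{weight}(a\to p)\,\Gamma_a .$$
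Let $\Gamma(t)$ be their maximum over the lines of step $t$, excluding the auxiliary lines that compute the summands of $\mathcal M_t$.

Each step consists of at most $C$ consecutive stages. Lines other than linear combinations have at most $C$ arguments, and averages over sites or samples have total weight at most $C$. A summand of $\mathcal M_t$ with index $j$ is computed in at most $C$ stages from step $j$ and from earlier stages of step $t$. All summands with this index together enter with weight at most $\eta\kappa^{t-1-j}$, and these weights sum to at most $1/\lambda$.

Going through the stages gives
$$
\Gamma(t)\le C\Big(1+\eta\sum_{j<t}\Gamma(j)\Big).
$$
The auxiliary lines satisfy $\Gamma_p\le C\max_{j\le t}\Gamma(j)$. Thus $\Gamma\le e^{C(1+\eta t)}$. Theorem 5.2, applied to the lines $v\cdot f_t(x)$, gives (16). ∎

### A.5 Plain SGD

Fix $t$, and let constants depend on it. For each of the three networks, define a *saturated* run with $\psi\equiv1$. It uses the rule $\chi=\phi'(h)\,\mathrm{sat}_{\beta_i}(b)$ in the $i$-th of the $Lt$ backward stages. We mark its quantities with tildes.

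Both the plain and the saturated rule satisfy $|\chi(h,b)|\le C|b|$. By induction over the steps, all normalized operator norms and all vectors of both runs are bounded by $C$ on $\mathcal E$, whatever the levels $\beta_i$.

The first and second derivatives of the $i$-th rule are at most $C\beta_i$. The proofs above therefore apply to the saturated runs, with $t$ in place of $1/\lambda$ and with Lipschitz constants and $\Gamma$ at most $C(\max_i\beta_i)^C$. They give Theorems 5.1 and 5.3 for these runs with the error $C(\max_i\beta_i)^C\varepsilon$. It remains to choose levels for which each saturated run is close to the plain one.

Condition on the minibatches and suppose that $\beta_1,\dots,\beta_{i-1}$ have been chosen. The signal $\tilde b(z)$ entering stage $i$ is $\Lambda_i$-Lipschitz in $w_0$, where $\Lambda_i\geq1$ is polynomial in the earlier levels. We take a common $\Lambda_i$ for the networks being compared. A coordinate of a vector is at most $\sqrt n$ times its norm $|\cdot|$, so each coordinate of $\tilde b(z)$ is $\Lambda_i$-Lipschitz in $\omega$.

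The coordinates are exchangeable under $\mathbb P_{\mathcal E}$, and $|\tilde b(z)|\le C$. Their means are therefore bounded by $C$. Choose
$$\beta_i=C+4\Lambda_i\log(e+1/\varepsilon).$$
Then (10) and the Cauchy–Schwarz inequality give
$$
\mathbb E_{\mathcal E}\big|\tilde b(z)-\mathrm{sat}_{\beta_i}\tilde b(z)\big|^2\le C\Lambda_i^2\varepsilon^2 .
$$
By induction, all levels are at most $C\log^C(e+1/\varepsilon)$.

Now couple the plain and the saturated run through their initialization and minibatches. At stage $i$,
$$
|\delta-\tilde\delta|\le C\,|b-\tilde b|+C\,\big|\tilde b-\mathrm{sat}_{\beta_i}\tilde b\big|+C\beta_i\,|h-\tilde h| .
$$
All other operations are $C$-Lipschitz on the bounded sets involved. Take expectations for each $z$ and go through the finitely many stages. This gives
$$\mathbb E_{\mathcal E}\|w_t-\tilde w_t\|\le C\varepsilon\log^C(e+1/\varepsilon).$$
The output is $C$-Lipschitz in the weights, uniformly in $x$. This completes the proofs of Theorems 5.1 and 5.3. ∎

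### A.6 Symmetry Breaking

We prove Theorem 6.1. Constants may depend on $\lambda$ but not on $n$. Divide $U$ and $V$ by $\sqrt n$, so that (2) becomes the Frobenius norm and $f(x)=Ax$ with $A=V^\top WU$. Let $u_i,v_i$ be the columns of $U,V$. With $r_i=1-A_{ii}$ and $D=\operatorname{diag}(r_1,r_2)$,
$$
\mathcal L=\tfrac12(r_1^2+r_2^2)+\tfrac\lambda2\|w\|^2,
$$
$$
\dot U=W^\top VD-\lambda U,\qquad\dot V=WUD-\lambda V,\qquad\dot W=VDU^\top-\lambda W .
$$

**A priori bounds.** The matrices $W^\top W-UU^\top$ and $WW^\top-VV^\top$ equal $e^{-2\lambda T}$ times their initial values. Moreover,
$$
\tfrac{d}{dT}\|u_i\|^2=2r_iA_{ii}-2\lambda\|u_i\|^2\le\tfrac12-2\lambda\|u_i\|^2, \tag{18}
$$
and likewise for $v_i$. So on $\mathcal E$ the norms $\|U\|_F$, $\|V\|_F$ and $\|W\|_{\rm op}$ stay bounded. The same then holds for the gradient of the data loss, and for the first two derivatives of the vector field.

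**The loss becomes small.** The sign change $(u_2,v_2)\to-(u_2,v_2)$ commutes with the flow and preserves $\mathbb P_{\mathcal E}$. Hence $u_1\cdot u_2$ has conditional mean zero, and (10) gives $\mathbb E_{\mathcal E}|u_1\cdot u_2|\le C/\sqrt n$ for $T\le10$. Direct computation gives
$$
\dot A_{ii}=\Theta_i(1-A_{ii})-3\lambda A_{ii}+r_{3-i}(u_1\cdot u_2)(v_1\cdot v_2),
$$
where $\Theta_i=\|Wu_i\|^2+\|W^\top v_i\|^2+\|u_i\|^2\|v_i\|^2$.

In probability, the last term of $\dot A_{ii}$ is $o(1)$ in $L^1[0,10]$. Initially $A_{ii}=o(1)$, and $\|u_i\|^2$ and $\|v_i\|^2$ are $1+o(1)$. Thus $-o(1)\le A_{ii}\le1+o(1)$ on $[0,10]$. By (18), both squared norms then lie in $[e^{-20\lambda}-o(1),\,7]$, so $\Theta_i\ge\frac12$. It follows that
$$|r_i(10)|\le e^{-5}+6\lambda+o(1)<0.01 .$$

Let $S=\|W\|_F^2-\|U\|_F^2$, so that $\dot S=-2\lambda S$, and put $\tilde{\mathcal L}=\mathcal L-\frac\lambda2S$. We have just shown that $\tilde{\mathcal L}(10)\le10^{-4}+21\lambda$. If $\Pi$ projects onto the range of $U$, then
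$$
\|\nabla\mathcal L\|^2\ge\lambda^2\|W(1-\Pi)\|_F^2=\lambda^2\operatorname{tr}\big[(1-\Pi)(W^\top W-UU^\top)\big]\ge\lambda^2\big(S-32e^{-2\lambda T}\big).
$$
Hence
$$\tfrac{d}{dT}\tilde{\mathcal L}=-\|\nabla\mathcal L\|^2+\lambda^2S\le32\lambda^2e^{-2\lambda T},$$
and $\tilde{\mathcal L}$ increases by at most $16\lambda$. Also $S\le16ne^{-2\lambda T}$. With probability tending to one, therefore,
$$
\mathcal L(w_T)\le0.02\qquad\text{for all }T\ge T_0:=\lambda^{-1}\log n. \tag{19}
$$

**Critical points.** Consider a critical point with $\mathcal L\le0.02$, so that $A_{ii}\ge0.8$. Stationarity implies $W^\top W=UU^\top$ and $WW^\top=VV^\top$. Thus $U,V,W$ share their nonzero singular values $\sigma_j$, and $A=\sum_j\sigma_j^3q_jp_j^\top$ with orthonormal systems $(p_j)$ and $(q_j)$ in $\mathbb R^2$. The equations for $U$ and $V$ become
$$Dq_j=(\lambda/\sigma_j)p_j,\qquad Dp_j=(\lambda/\sigma_j)q_j .$$
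By (18), $r_iA_{ii}=\lambda\|u_i\|^2>0$, so $D$ is positive definite. As $D(p_j-q_j)=-(\lambda/\sigma_j)(p_j-q_j)$, we get $p_j=q_j$. There are two cases.

- If $A$ has rank two, then $A=\lambda^3D^{-3}$. So $A=a_*\mathrm{Id}$, where $a_*$ is the unique root of $a(1-a)^3=\lambda^3$ in $[0.8,1)$. Up to rotations of the two hidden layers, $U=V=W=a_*^{1/3}\mathrm{Id}_2$, padded with zeros. These points are indeed critical. We call them *saddles* and denote their loss by $\mathcal L_*$.
- If $A$ has rank one, both entries of $p_1$ are nonzero, which forces $r_1=r_2$. Then $A$ is one of the matrices in item 3, where $a_0$ is the unique root of $2a(1-a)^3=\lambda^3$ in $[0.8,1)$. All these points have the same loss $\mathcal L_{\min}$.

Let $A_\theta$ have diagonal entries $a_*$ and off-diagonal entries $\theta$. Along the curve $U=V=W=A_\theta^{1/3}$,
$$
\mathcal L=(1-a_*)^2+\tfrac{3\lambda}2\big[(a_*+\theta)^{2/3}+(a_*-\theta)^{2/3}\big].
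$$
So the Hessian at a saddle has a negative eigenvalue. Since $\mathcal L$ attains its minimum, $\mathcal L_{\min}<\mathcal L_*$. Let $\mathcal L_{\rm mid}$ be the midpoint of these two values.

At a saddle, the Hessian is a direct sum of three kinds of blocks. There is a fixed block for the $2\times2$ corners of $U,V,W$. There are $n-2$ copies each of two fixed blocks, which couple a further row of $U$ or $V$ to two entries of $W$. On the remaining entries of $W$ it is $\lambda\,\mathrm{Id}$. Its spectrum is therefore the same for all $n\ge3$. Let $-\kappa_0$ be the negative eigenvalue closest to zero.

**Uniformity in the width.** Rotate any $w$ so that $U$ and $V$ are supported in their first two rows. Rotate further so that the first two rows and columns of $W$ are supported in the first four coordinates. The lower right $(n-2)\times(n-2)$ block $W'$ then contributes only $\frac\lambda2\|W'\|^2$ to $\mathcal L$ and $\lambda W'$ to the gradient.

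Replace $W'$ by a matrix of the same norm supported in its first entry. This gives a network of width four with the same $\mathcal L$ and $\|\nabla\mathcal L\|$, at distance at most $2\|\nabla\mathcal L\|/\lambda$.

In width four, the set $\{\mathcal L_{\rm mid}\le\mathcal L\le0.02\}$ is compact, and its only critical points are the saddles. Two facts follow on this set, uniformly in $n$. First, points with small gradient are close to a saddle. Second, by the gradient inequality of Łojasiewicz (1963),
$$
\|\nabla\mathcal L\|\ge c\,|\mathcal L-\mathcal L_*|^{\vartheta}\qquad\text{for some }c>0\text{ and }\vartheta\in(0,1). \tag{20}
$$

Choose $r_0>0$, independent of $n$, such that the Hessian varies by at most $\kappa_0/8$ within distance $r_0$ of a saddle. For a constant $K\geq1$ to be fixed, set
$$T_1=T_0+\log n,\qquad T_2=T_1+K\log n,\qquad T_3=T_2+\log n .$$
Let $\mathcal S\subset\mathcal E$ be the set of initializations whose trajectory stays within $r_0/4$ of a single saddle during $[T_1,T_2]$.

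Suppose that (19) holds and $\mathcal L(w_{T_3})>\mathcal L_{\rm mid}$. Since $\int_{T_0}^\infty\|\nabla\mathcal L\|^2\le0.02$, each of the three intervals between $T_0,\dots,T_3$ contains a time with gradient $o(1)$. By (20) and monotonicity, $\mathcal L-\mathcal L_*=o(1)$ throughout $[T_1,T_2]$. The length of the trajectory on this interval is at most
$$c^{-1}\int|\mathcal L-\mathcal L_*|^{-\vartheta}\,|d\mathcal L|=o(1).$$
Hence $w_0\in\mathcal S$ for large $n$. We show next that $\mathbb P(\mathcal S)\to0$.

**Escape from the saddles.** Consider two trajectories within $r_0$ of the same saddle. Let $\Delta_-$ and $\Delta_+$ be the norms of the components of their difference in the negative and the nonnegative eigenspaces of its Hessian. Then
$$
\dot\Delta_-\ge\kappa_0\Delta_--\tfrac{\kappa_0}8(\Delta_-+\Delta_+),\qquad\dot\Delta_+\le\tfrac{\kappa_0}8(\Delta_-+\Delta_+).
$$
So the condition $\Delta_->\Delta_+$ persists, and under it $\dot\Delta_-\ge\frac34\kappa_0\Delta_-$.

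Let $\Phi$ be the flow map up to time $T_1$. By the a priori bounds, $\Phi'$, its inverse and $\Phi''$ have norm at most $n^{C_1}$ on $\mathcal E$, with $C_1$ independent of $K$.

Take any ball of radius $\varrho=n^{-2C_1-2}$ that contains a point $w\in\mathcal S$, and let $w_*$ be the saddle associated with $w$. Choose a unit vector $\xi$ such that $\Phi'(w)\xi$ is an eigenvector of the Hessian at $w_*$ with negative eigenvalue.

Suppose that two points of $\mathcal S$ in this ball differ by $\theta\xi$ with $\theta\neq0$. By convexity of $\mathcal E$, their images differ by
$$\theta\big(\Phi'(w)\xi+O(n^{-C_1-2})\big).$$
At time $T_1$ we thus have $\Delta_->\Delta_+$ and $\Delta_-\ge|\theta|n^{-C_1}/2$. Both trajectories are then within $o(1)$ of $\Phi(w)$, and they move by at most $r_0/2$ until $T_2$. So both stay within $r_0$ of $w_*$, and
$$
\tfrac12|\theta|\,n^{-C_1+3\kappa_0K/4}\le2r_0 .
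$$
For large $K$ this gives $|\theta|\le\varrho/n^2$.

Within the ball, $\mathcal S$ therefore meets each line parallel to $\xi$ in a set of diameter at most $\varrho/n^2$. The dimension is $n^2+4n$, so $\mathcal S$ fills a fraction at most $\sqrt{n^2+4n}/n^2=O(1/n)$ of every ball of radius $\varrho$.

Add to $w_0$ an independent uniform vector from the ball of radius $\varrho$. The result lies in $\mathcal S$ with probability $O(1/n)$. Its law is within $\varrho\sqrt n$ of the law of $w_0$ in total variation, because the entries of $w_0$ are independent $\mathcal N(0,1/n)$. Thus $\mathbb P(\mathcal S)\to0$. With probability tending to one,
$$\mathcal L(w_T)\le\mathcal L_{\rm mid}\qquad\text{for all }T\ge T_3 .$$

**Conclusion.** The product of the two largest singular values is submultiplicative. With the AM–GM inequality, this gives $|\det A|\le(\|w\|^2/6)^3$ at every width. Therefore
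$$
\mathcal L\ge\Psi(A):=\tfrac12(r_1^2+r_2^2)+3\lambda|\det A|^{1/3}.
$$
An equivariant $A$ has the form $a\,\mathrm{Id}+a'J$, where $J$ is the rotation by $90^\circ$. For such matrices,
$$\Psi(A)\ge\min_a\big[(1-a)^2+3\lambda|a|^{2/3}\big]=\mathcal L_* ,$$
since the minimizer is close to one and solves $a(1-a)^3=\lambda^3$. This proves item 2.

The matrices with $\Psi(A)\le\mathcal L_{\rm mid}$ and $\|A\|\le C$ form a compact set without equivariant elements. On this set, $\|AJ-JA\|_{\rm op}$ is bounded below. The uniform distance from $A$ to any equivariant function is at least half of this norm, which proves item 1.

Finally, a bounded gradient trajectory of a polynomial converges to a critical point (Łojasiewicz, 1963). The limit has loss below $\mathcal L_*$, so it has rank one. This proves item 3. ∎
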